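\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A short proof of the Abbe--Montanari theorem on the number\\
of solutions of random satisfiability formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a random $k$-SAT formula on $n$ variables with clause density
$\alpha$, and let $Z$ count its solutions. Let $\alpha^*$ be the supremum of the
densities at which $\pp\{Z=0\}=O((\log n)^{-1-\e})$ for some $\e>0$. Abbe and
Montanari proved that $(1/n)\log Z$ converges in probability to a constant for
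all but countably many $\alpha<\alpha^*$. We give a short, self-contained proof,
which works for every $\alpha<\alpha^*$. It also gives their extension to other
constraint satisfaction problems, below the corresponding $\alpha^*$ and under
their convexity hypothesis alone.

No sharp threshold theorem is used. By interpolating the probability that a
random set of assignments contains a solution, we compare $\log Z$ in
distribution with a sum of independent terms. Concentration then comes from
Chebyshev's inequality.
\end{abstract}

\section{Introduction and main results}

A random $k$-satisfiability ($k$-SAT) formula with $n$ variables and about
$\alpha n$ clauses passes abruptly from satisfiable to unsatisfiable as $\alpha$
grows. Friedgut \cite{Friedgut} showed that the transition is sharp. Its location
is now known to converge to a constant $\alpha_{\rm s}(k)$. This is classical for
$k=2$ \cite{CR}, and was proved for large $k$ by Ding, Sly and Sun \cite{DSS}.
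Carenini \cite{Carenini} recently settled all $k\ge3$, and a second proof is
given in \cite{OpenAI}; see also the exposition \cite{Gamarnik}.

Below the threshold, the next question is how many solutions there are. Write
$F(n,\alpha)$ for the random formula and $Z(F)$ for the number of solutions of
$F$. Statistical physics predicts that there is a constant $\phi=\phi(\alpha)$
with
\begin{equation}\label{eq:conj}
\lim_{n\to\infty}\pp\{2^{n(\phi-\delta)}\le Z(F(n,\alpha))<2^{n(\phi+\delta)}\}=1
\qquad\text{for all }\delta>0 .
\end{equation}
Abbe and Montanari \cite{AM} proved \eqref{eq:conj} for all but countably many
$\alpha<\alpha^*$. Here $\alpha^*$ is the supremum of the densities at which the
probability of unsatisfiability is $O((\log n)^{-1-\e})$ for some $\e>0$. Much
longer arguments have since identified $\phi$ in particular regimes, notably for
$k=2$ \cite{2SAT}, and for large $k$ below the condensation threshold \cite{HLY}.

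We give a short proof of the theorem of Abbe and Montanari, and obtain
\eqref{eq:conj} at \emph{every} $\alpha<\alpha^*$ (Theorem \ref{thm:main}). The
proof also covers their general class of constraint satisfaction problems, where
only one of their two hypotheses turns out to be needed (Theorem \ref{thm:csp}).
Combined with estimates quoted from \cite{Vega,OpenAI}, Theorem \ref{thm:main}
gives \eqref{eq:conj} for all $k\ge2$ and $\alpha<\alpha_{\rm s}(k)$
(Corollary \ref{cor:all}). These estimates are used only for the corollary.

The obstacle to \eqref{eq:conj} is that one clause can destroy all solutions, so
bounded difference inequalities are of no use. In \cite{AM} it is overcome in
three stages. First, the event $\{Z<2^{n\phi}\}$ is shown to have a sharp
threshold in $\alpha$. This takes Friedgut's theorem, a clause replacement
argument and two regularity estimates. Second, $(1/n)\E\log(1+Z)$ is shown to
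converge, by interpolation and a replica expansion. Third, the threshold in
$\alpha$ is converted into a threshold in $\phi$, and this is where the
exceptional densities arise.

Our proof has no counterpart of the first and third stages, because interpolation
can compare distributions and not only means. Split the variables into blocks and
put an independent random formula on each block. The interpolation of Bayati,
Gamarnik and Tetali \cite{BGT} shows that the unsplit formula is essentially at
least as likely to be satisfiable as the split one. We observe that this stays
true if solutions are required to lie in an arbitrary set $A$. If $A$ is a random
set containing each assignment with probability $1-e^{-s}$, a formula with $Z$
solutions has none in $A$ with probability $e^{-sZ}$. So the Laplace transforms
of the two solution counts are ordered, up to a small error. On the exponential
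scale, this says that $\log Z$ stochastically dominates a sum of independent
terms. Both the convergence of the mean and the concentration follow from this
one comparison.

The ingredients have a long history. Interpolation is due to Guerra and Toninelli
\cite{GT}, and was brought to sparse models by Franz and Leone \cite{FL}. The
computation with frozen variables that we use is that of \cite{BGT}; a continuous
form of it appears in \cite{OpenAI}. Estimating the size of a set by testing
whether it survives a random restriction is a standard idea in complexity theory
\cite{Stockmeyer,VV}. The passage from domination to a law of large numbers
follows the treatment of superconvolutive sequences by Kesten and Hammersley
\cite{Hammersley}. Like \cite{AM}, we need a version of Fekete's lemma with
errors, of the kind due to de Bruijn and Erd\H{o}s \cite{dBE}. Our contribution
is to combine interpolation with the random restriction. All the steps needed for
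our theorems are proved below.

\section{Random $k$-SAT}

Throughout, $k\ge2$ is fixed, $\log$ is to base $2$, and $u_+=\max(u,0)$.

\begin{definition}
Let $C_k(n)$ be the set of the $N=2^k\binom nk$ disjunctions of $k$ literals on
distinct variables, chosen among $n$ Boolean variables. The formula $F(n,\alpha)$
is the conjunction of a random subset of $C_k(n)$, which contains each clause
independently with probability $p_n=\alpha n/N$. We only consider sizes $n$ large
enough that $p_n<1$.
\end{definition}

\begin{definition}
Set $P_n(\alpha,\phi):=\pp\{Z(F(n,\alpha))<2^{n\phi}\}$, so that $P_n(\alpha,0)$
is the probability of unsatisfiability, and let
\[
\alpha^*:=\sup\big\{\alpha:\ P_n(\alpha,0)=O((\log n)^{-1-\e})
\text{ for some }\e>0\big\}.
\]
\end{definition}

Our main result is Theorem 1 of \cite{AM}, with an empty exceptional set.

\begin{thm}\label{thm:main}
There is a function $\phi_s:[0,\alpha^*)\to[0,1]$ such that, for every
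$\alpha\in[0,\alpha^*)$ and every $\delta>0$,
\[
\lim_{n\to\infty}P_n(\alpha,\phi_s(\alpha)-\delta)=0,\qquad
\lim_{n\to\infty}P_n(\alpha,\phi_s(\alpha)+\delta)=1 .
\]
\end{thm}

The proof consists of three lemmas. The first concerns an arbitrary finite family
$\mathcal C$ of \emph{constraints} $c:\{-1,1\}^n\to\{0,1\}$. Given weights
$w:\mathcal C\to[0,\infty)$, let $F_w$ be the formula that contains each $c$
independently with probability $1-e^{-w(c)}$. Equivalently, it contains a Poisson
number of copies of $c$, with mean $w(c)$. We say that $c$ \emph{kills} a nonempty
set $T\subseteq\{-1,1\}^n$ if every assignment in $T$ violates $c$, and we put
\[
K_w(T):=\sum_{c\text{ kills }T}w(c).
\]
The lemma says that smaller killing rates give more solutions.

\begin{lemma}\label{lem:interp}
Let $w,v$ be weights and $\eta\ge0$. Suppose that $K_w(T)\le K_v(T)+\eta$ for
every nonempty $T\subseteq\{-1,1\}^n$. Then, for all $y>0$,
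\[
\pp\{Z(F_w)\le y\}\le\pp\{Z(F_v)\le ny\}+\eta+2n^{-1/2}.
\]
\end{lemma}

For $k$-SAT the killing rates are explicit, and convexity of $u\mapsto u_+^k$
gives the following comparison. It holds at every density.

\begin{lemma}\label{lem:split}
Fix $\alpha\ge0$ and let $Z_n:=Z(F(n,\alpha))$. For each fixed $r\ge2$,
\begin{equation}\label{eq:split}
\pp\{Z_n\le y\}\le\pp\{Z_{n_1}\cdots Z_{n_r}\le ny\}+O(n^{-1/4}),
\end{equation}
uniformly over $y>0$ and over decompositions $n=n_1+\dots+n_r$. Here the $r$
factors are taken independent.
\end{lemma}

The last lemma makes no reference to formulas.

\begin{lemma}\label{lem:lln}
Let $Z_n\in\{0,1,\dots,2^n\}$ be random variables, defined for all large $n$.
Suppose that they satisfy \eqref{eq:split} for each fixed $r\ge2$, and that
$\pp\{Z_n=0\}=O((\log n)^{-1-\e})$ for some $\e>0$. Then $(1/n)\log Z_n$
converges in probability to a constant $\phi\in[0,1]$.
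\end{lemma}

The three lemmas and Theorem \ref{thm:main} are proved in Sections
\ref{sec:interp}--\ref{sec:lln}. In Section \ref{sec:cor} we check that known
estimates give $\alpha^*\ge\alpha_{\rm s}(k)$, with the following consequence.

\begin{cor}\label{cor:all}
For every $k\ge2$ and every $0\le\alpha<\alpha_{\rm s}(k)$, the limit
\eqref{eq:conj} holds with $\phi=\phi_s(\alpha)$.
\end{cor}

\section{A general class of random CSPs}

Lemmas \ref{lem:interp} and \ref{lem:lln} apply unchanged to the constraint
satisfaction problems (CSPs) considered in \cite{AM}.

\begin{definition}
Let $\mu$ be a probability distribution on functions $\vp:\{-1,1\}^k\to\{0,1\}$.
A \emph{$\mu$-clause} is a constraint $\vp(x_{i_1},\dots,x_{i_k})$, where
$\vp\sim\mu$ and $i_1,\dots,i_k$ are uniform in $\{1,\dots,n\}$, all independent.
The formula $F(n,\alpha,\mu)$ is the conjunction of $\lfloor\alpha n\rfloor$
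independent $\mu$-clauses. We define $P_n(\alpha,\phi,\mu)$ and $\alpha^*(\mu)$
as before, with this formula in place of $F(n,\alpha)$.
\end{definition}

For a probability measure $\nu$ on $\{-1,1\}^l$, let $\xi^{(1)},\dots,\xi^{(l)}$
be the rows of an $l\times k$ matrix whose columns are independent with law
$\nu$. With $\vp\sim\mu$ independent of this matrix, put
\[
\Gamma_l(\nu):=\pp\{\vp(\xi^{(1)})=\dots=\vp(\xi^{(l)})=0\}.
\]
We keep the name that the following hypothesis has in \cite{AM}.

\medskip
\noindent{\bf H2.} The function $\Gamma_l$ is convex for every $l\ge1$.
\medskip

It is verified there for $k$-SAT, $k$-NAE-SAT, hypergraph $2$-coloring, and
$k$-XOR-SAT with $k$ even.

\begin{thm}\label{thm:csp}
Suppose that $\mu$ satisfies H2. Then for every $\alpha\in[0,\alpha^*(\mu))$
there is $\phi_s(\alpha)\in[0,1]$ such that, for every $\delta>0$,
\[
\lim_{n\to\infty}P_n(\alpha,\phi_s(\alpha)-\delta,\mu)=0,\qquad
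\lim_{n\to\infty}P_n(\alpha,\phi_s(\alpha)+\delta,\mu)=1 .
\]
\end{thm}

The proof is in Section \ref{sec:csp}. The corresponding Theorem 4 of \cite{AM}
excludes countably many densities. It also assumes a condition H1 on balanced and
constant assignments, which is used there to obtain a sharp threshold.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:interp}}\label{sec:interp}

Fix a set $A\subseteq\{-1,1\}^n$. For weights $u$, let $T_u$ be the set of
solutions of $F_u$ that lie in $A$. We start from the Margulis--Russo formula
\begin{equation}\label{eq:russo}
\frac{\partial}{\partial u(c)}\,\pp\{T_u=\emptyset\}
=\pp\{T_u\ne\emptyset,\ c\text{ kills }T_u\}.
\end{equation}
To check it, let $T'$ be the set of points of $A$ that satisfy all selected
constraints other than $c$. Then
\[
\pp\{T_u=\emptyset\}=\pp\{T'=\emptyset\}
+(1-e^{-u(c)})\,\pp\{T'\ne\emptyset,\ c\text{ kills }T'\}.
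\]
The derivative in $u(c)$ is the probability that $c$ is not selected,
$T'\ne\emptyset$, and $c$ kills $T'$. This is the event on the right of
\eqref{eq:russo}.

Now take $u=u_t=(1-t)v+tw$ for $t\in[0,1]$. By \eqref{eq:russo} and the chain
rule,
\[
\frac{{\rm d}}{{\rm d}t}\,\pp\{T_{u_t}=\emptyset\}
=\E\big[K_w(T_{u_t})-K_v(T_{u_t})\,;\ T_{u_t}\ne\emptyset\big]\le\eta .
\]
Hence $\pp\{T_w=\emptyset\}\le\pp\{T_v=\emptyset\}+\eta$, whatever the set $A$.

Average this inequality over a random set $A$, independent of the formulas, which
contains each assignment independently with probability $1-e^{-s}$. A given set
of size $z$ misses $A$ with probability $e^{-sz}$, so
\begin{equation}\label{eq:laplace}
\E\,e^{-sZ(F_w)}\le\E\,e^{-sZ(F_v)}+\eta\qquad\text{for all }s>0 .
\end{equation}
The lemma follows on taking $s=1/(y\sqrt n)$, since then, for all $z\ge0$,
\[
\one\{z\le y\}-n^{-1/2}\ \le\ e^{-sz}\ \le\ \one\{z\le ny\}+n^{-1/2}.
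\tag*{$\square$}
\]

\begin{remark}
When $\eta=0$, the identity $\ln(1+z)=\int_0^\infty(1-e^{-sz})e^{-s}\,{\rm d}s/s$
turns \eqref{eq:laplace} into $\E\log(1+Z(F_w))\ge\E\log(1+Z(F_v))$. This is the
form of the interpolation inequality in \cite{AM}. What we gain comes from
keeping each $s$ separate.
\end{remark}

\subsection{Proof of Lemma \ref{lem:split}}\label{sec:split}

We may assume that $\alpha>0$ and that $n$ is large. Split the variables into
blocks of sizes $n_1,\dots,n_r$, and take $\mathcal C=C_k(n)$. Let
$v(c)=-\ln(1-p_{n_i})\ge p_{n_i}$ if $c$ lies inside block $i$, and $v(c)=0$ if
$c$ meets several blocks. Then $Z(F_v)$ has the law of $Z_{n_1}\cdots Z_{n_r}$.
Let $w$ be the constant weight
\[
w(c)=\alpha(n-rk^2h)/N,\qquad h:=n^{1/4}.
\]

First, $F_w$ is within $O(n^{-1/4})$ of $F(n,\alpha)$ in total variation. Indeed,
each is the conjunction of a Poisson number of independent uniform clauses. The
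two means are $\lambda=\alpha n-O(h)$ and $\lambda'=-N\ln(1-p_n)=\alpha n+O(1)$.
The total variation distance between these Poisson laws is at most their
Hellinger distance, which is
\[
\big(2-2e^{-(\sqrt\lambda-\sqrt{\lambda'})^2/2}\big)^{1/2}
\le|\sqrt\lambda-\sqrt{\lambda'}|=O(n^{-1/4}).
\]

It remains to compare killing rates. Let $T$ be nonempty, and call a variable
\emph{frozen} if it is constant on $T$. Suppose that there are $f_i$ frozen
variables in block $i$, and $f=xn$ in total. A clause kills $T$ exactly when each
of its literals is false throughout $T$. So there is one killing clause on each
set of $k$ frozen variables, and there are no others. Therefore
\[
K_w(T)=\frac{\alpha}{2^k}(n-rk^2h)\frac{\binom fk}{\binom nk}
\le\frac{\alpha}{2^k}\big(nx^k-rk^2hx^k\big),
\]
while
\begin{align*}
K_v(T)\ \ge\ \frac{\alpha}{2^k}\sum_{i=1}^r n_i\frac{\binom{f_i}k}{\binom{n_i}k}
\ &\ge\ \frac{\alpha}{2^k}\sum_{i=1}^r n_i\Big(\frac{f_i-k}{n_i}\Big)_+^k\\
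&\ge\ \frac{\alpha}{2^k}\,n\Big(x-\frac{rk}n\Big)_+^k
\ \ge\ \frac{\alpha}{2^k}\big(nx^k-rk^2x^{k-1}\big).
\end{align*}
The last line uses Jensen's inequality for the convex function $u\mapsto u_+^k$,
and then its tangent line at $x$. Subtracting,
\[
K_w(T)-K_v(T)\le\frac{\alpha rk^2}{2^k}\,x^{k-1}(1-hx)\le\frac{\alpha rk^2}{2^k h},
\]
because the middle expression is negative if $x>1/h$, and $x^{k-1}\le 1/h$
otherwise. Lemma \ref{lem:interp} now gives \eqref{eq:split}. \qed

\subsection{Proofs of Lemma \ref{lem:lln} and Theorem \ref{thm:main}}\label{sec:lln}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
Put $L_n:=\log\max(Z_n,1)\in[0,n]$ and $a_n:=\E L_n$. Since $\pp\{Z_n=0\}\to0$,
it suffices to show that $L_n/n$ converges to a constant in $L^1$.

Fix $r$, let $n=n_1+\dots+n_r$ with all $n_i\ge n/(2r)$, and let
$S=L_{n_1}+\dots+L_{n_r}$, with independent terms. Unless one of its factors
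vanishes, $Z_{n_1}\cdots Z_{n_r}$ equals $2^S$. So \eqref{eq:split} with $y=2^u$
gives, uniformly in $u\ge0$,
\begin{equation}\label{eq:dom}
\pp\{L_n\le u\}\le\pp\{S-\log n\le u\}+O((\log n)^{-1-\e}).
\end{equation}
We use this first with two blocks, and then with many.

\medskip\noindent\emph{Convergence of the mean.}
Take $r=2$, pass to complements in \eqref{eq:dom}, and integrate over
$u\in[0,n]$. As $S\le n$, we get a constant $C$ such that
\[
a_n\ge a_{n_1}+a_{n_2}-Cn(\log n)^{-1-\e}
\]
whenever $n=n_1+n_2$ is large and $n_1,n_2\ge n/4$. For such a decomposition
$n_i\le3n/4$, so the mean value theorem gives
$(\log n_i)^{-\e}-(\log n)^{-\e}\ge\e\log(4/3)\,(\log n)^{-1-\e}$. Hence, for a
large enough constant $D$, the sequence $g(n):=a_n-Dn(\log n)^{-\e}$ satisfies
\[
g(n)\ge g(n_1)+g(n_2)
\]
for the same decompositions. Fix a large integer $b$. Then
\[
g(qb+j)\ge(q-1)g(b)+g(b+j)\qquad(q\ge1,\ 0\le j<b).
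\]
This follows by induction on $q$: for $q\ge2$, split $qb+j$ into
$\lceil q/2\rceil b$ and $\lfloor q/2\rfloor b+j$, each of which is at least a
third of the total. Thus $\liminf_n g(n)/n\ge g(b)/b$ for every large $b$. Taking
the upper limit in $b$ shows that $g(n)/n$ converges. Therefore $a_n/n$ converges
to some $\phi\in[0,1]$.

\medskip\noindent\emph{Concentration.}
Fix $\delta>0$ and $r\ge2$, and take each $n_i$ equal to $\lfloor n/r\rfloor$ or
$\lceil n/r\rceil$. Then $\E S=n\phi+o(n)$. Moreover
${\rm Var}(S)\le\sum_i n_i^2=(1+o(1))n^2/r$, because $0\le L_{n_i}\le n_i$. By
\eqref{eq:dom} and Chebyshev's inequality,
\[
\limsup_{n\to\infty}\pp\{L_n\le n(\phi-\delta)\}\le\frac1{r\delta^2}
\]
(for $\delta>\phi$ the event is empty). Since $r$ is arbitrary, the left side is
zero. Since $\delta$ is arbitrary, $\E(\phi-L_n/n)_+\to0$. Finally,
\[
\E|L_n/n-\phi|=(a_n/n-\phi)+2\,\E(\phi-L_n/n)_+\longrightarrow0 .\qedhere
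\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The probability $P_n(\alpha,0)$ is nondecreasing in $\alpha$. So for each
$\alpha<\alpha^*$ it is $O((\log n)^{-1-\e})$ for some $\e>0$. By Lemma
\ref{lem:split}, we can apply Lemma \ref{lem:lln} to $Z(F(n,\alpha))$. We take
$\phi_s(\alpha)$ to be the resulting limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:csp}}\label{sec:csp}

The case $\alpha=0$ is trivial, so let $0<\alpha<\alpha^*(\mu)$. Let
$\widetilde Z_n$ count the solutions of $M$ independent $\mu$-clauses, where $M$
is Poisson with mean $\alpha n$. Index the constraints by the tuples
$c=(\vp,i_1,\dots,i_k)$. Then this formula is $F_w$, where $w(c)$ is $\alpha n$
times the probability of drawing $c$. In the same way, the conjunction of
independent such formulas on blocks of sizes $n_1,\dots,n_r$ is a formula $F_v$.

Given $T=\{x^{(1)},\dots,x^{(l)}\}$, let $\nu$ be the law of
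$(x^{(1)}_j,\dots,x^{(l)}_j)$ for $j$ uniform in $\{1,\dots,n\}$, and let $\nu_i$
be its law for $j$ uniform in block $i$. A $\mu$-clause kills $T$ with
probability $\Gamma_l(\nu)$. Since $\nu=\sum_i(n_i/n)\nu_i$, hypothesis H2 gives
\[
K_w(T)=\alpha n\,\Gamma_l(\nu)\le\sum_{i=1}^r\alpha n_i\,\Gamma_l(\nu_i)=K_v(T).
\]
By Lemma \ref{lem:interp}, the variables $\widetilde Z_n$ satisfy
\eqref{eq:split}. Next, choose $\alpha'>\alpha$ and $\e>0$ with
$P_n(\alpha',0,\mu)=O((\log n)^{-1-\e})$. Then
\[
\pp\{\widetilde Z_n=0\}\le P_n(\alpha',0,\mu)+\pp\{M>\lfloor\alpha'n\rfloor\}
=O((\log n)^{-1-\e}).
\]
By Lemma \ref{lem:lln}, $(1/n)\log\widetilde Z_n$ converges in probability to a
constant $\phi_s(\alpha)$.

To return to exactly $m=\lfloor\alpha n\rfloor$ clauses, note that adding clauses
can only remove solutions. So for every $\phi$,
\begin{align*}
\pp\{M\ge m\}\,P_n(\alpha,\phi,\mu)&\le\pp\{\widetilde Z_n<2^{n\phi}\},\\
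\pp\{M\le m\}\,(1-P_n(\alpha,\phi,\mu))&\le\pp\{\widetilde Z_n\ge2^{n\phi}\}.
\end{align*}
Both $\pp\{M\ge m\}$ and $\pp\{M\le m\}$ tend to $1/2$. We conclude by taking
$\phi=\phi_s(\alpha)-\delta$ in the first line and $\phi=\phi_s(\alpha)+\delta$
in the second. \qed

\subsection{Proof of Corollary \ref{cor:all}}\label{sec:cor}

By Theorem \ref{thm:main}, it is enough to show that
$\alpha^*\ge\alpha_{\rm s}(k)$. For $k=2$ we have $\alpha_{\rm s}(2)=1$, and
$P_n(\alpha,0)=O(1/n)$ for $\alpha<1$; see \cite{Vega} and \cite[Remark 2]{AM}.

For $k\ge3$, draw an infinite sequence of independent uniform clauses from
$C_k(n)$. Let $V_n$ be the largest $m\le2^{k+1}n$ such that the first $m$ clauses
have a common solution. We quote two results from \cite[Sections 1 and 3]{OpenAI}.
\begin{itemize}
\item[(i)] The probability that the first $\lfloor\alpha n\rfloor$ clauses have a
common solution tends to $1$ for $\alpha<\alpha_{\rm s}(k)$, and to $0$ for
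$\alpha>\alpha_{\rm s}(k)$. (Priority for this statement belongs to
\cite{Carenini}.)
\item[(ii)] ${\rm Var}(V_n)=O(n^{1+2/k})$.
\end{itemize}
The first moment bound gives $\alpha_{\rm s}(k)\le2^k$, so (i) implies that
$\E V_n/n\to\alpha_{\rm s}(k)$. As in Section \ref{sec:split}, $F(n,\alpha)$ can
be realized by the first $M$ clauses, where $M$ is an independent Poisson
variable with mean $\alpha n+O(1)$. For $\alpha<\alpha_{\rm s}(k)$ and large $n$,
Chebyshev's inequality and (ii) give
\[
P_n(\alpha,0)\le\pp\{M>V_n\}
\le\frac{{\rm Var}(M)+{\rm Var}(V_n)}{(\E V_n-\E M)^2}=O(n^{-1+2/k}).
\]
Hence $\alpha^*\ge\alpha_{\rm s}(k)$. \qed

\end{document}
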